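# The eradication threshold of an epidemic controlled by a heterogeneous diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an SEIRS reaction-diffusion system in a bounded domain of dimension two or three, with transmission rates depending only on space and constant transition rates. We ask how much can be achieved by acting on the diffusion coefficients alone, when their size and contrast are not limited. If $a$ and $b$ are the local reproduction numbers of the exposed and infected stages and $\langle\cdot\rangle$ is the spatial mean, the infimum of the basic reproduction number is
$$R_*=\max\{\langle a\rangle+\langle\sqrt b\rangle^2,\ \operatorname{ess\,inf}(a+b)\}.$$
This is below the perfectly mixed value $\langle a+b\rangle$ unless $b$ or $a+b$ is constant. If $R_*<1$, time-independent coefficients that are constant on at most four (possibly disconnected) regions eradicate the disease from all bounded initial states with the given population. If $R_*>1$, the disease persists everywhere under all bounded, uniformly positive coefficients, even time-dependent ones. These results follow from a necessary and sufficient condition for a heterogeneous linear cooperative system to be stabilizable by diffusion.

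**AMS (MOS) Subject Classification:** 35K57, 35P15, 49J20, 92D30, 93D15.

## 1 Introduction

Regulating movement is one of the few measures available against an epidemic before a vaccine exists. Its effect is not obvious: a barrier keeps infectious people away from some places, but also holds them in others, where transmission may be easier. Reaction-diffusion models allow this balance to be studied precisely.

For models with one infected compartment, the reproduction number decreases as the infected diffuse faster. This was proved by Allen, Bolker, Lou and Nevai [1], by Gao and Dong [12] for patch models, and, in terms of the principal eigenvalue, by Ducasse [8] for space-dependent diffusion. Thus no choice of the diffusion coefficient does better than perfect mixing. With two stages monotonicity can fail, as shown by Song, Lou and Xiao [18] for an SEIRS system and by Cantrell, Cosner and Martínez [3] in ecology. Chen and Shi [4] identified the limits of the reproduction number for small and large constant diffusivities in general compartmental models. Migration rates on finite networks are optimized in [15, 16].

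Colli, Gilardi and Marinoschi [5] proposed to use as controls four diffusion coefficients, one for each compartment, each constant on the regions of a measurable partition of the habitat. Their state system is
$$
\begin{aligned}
\partial_t s-\operatorname{div}(\kappa_s\nabla s)&=-s(\beta_e e+\beta_i i)+\gamma r,\\
\partial_t e-\operatorname{div}(\kappa_e\nabla e)&=s(\beta_e e+\beta_i i)-(\sigma+\phi_e)e,\\
\partial_t i-\operatorname{div}(\kappa_i\nabla i)&=\sigma e-\phi_r i,\\
\partial_t r-\operatorname{div}(\kappa_r\nabla r)&=\phi_e e+\phi_r i-\gamma r
\end{aligned}\tag{1.1}
$$
in a domain $\Omega$, with no-flux boundary conditions. The unknowns are the densities of susceptible, exposed, infected and recovered individuals. For a fixed partition, fixed bounds and a finite horizon, [5] establishes the existence of optimal controls and first order conditions.

In this paper we leave the partition and the bounds free and ask: *which epidemics can be eradicated by such controls, and can the controls do better than perfect mixing?*

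An idealized example shows why they can. Take three equal districts in a row and suppose that only the infected transmit, and only in the middle district, with local reproduction number $R$. Perfect mixing gives $R/3$. Now let the exposed mix between the left and middle districts only, and the infected between the middle and right districts only. Half of the exposed fall ill on the left and stay there. The others spend half of their infectious period in the middle. The reproduction number becomes $R/4$. So two staggered systems of walls act as a ratchet, although neither produces a drift. Effective drifts in periodic systems without advection are known; see Griette and Matano [13].

We determine exactly how much this mechanism can give in dimensions two and three, when the transmission rates depend only on space and the other rates are constant. If only the infected transmit, the arithmetic mean of the local reproduction number is replaced by its power mean of order $1/2$. In the example the infimum is $R/9$. We also show that the infimum is the threshold for the nonlinear problem, and that time-dependent or feedback controls cannot improve it.

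The main step is a theorem of the alternative for linear cooperative systems of any size with bounded, space-dependent coefficients. Either a constant subsolution or an entropy of logarithmic or power type prevents decay for all diffusion coefficients, or some time-independent coefficients give exponential decay. To our knowledge, neither this criterion nor the value of the infimum was known.

The paper is organized in three further sections. Section 2 contains the assumptions and statements, Section 3 deals with cooperative systems, and Section 4 returns to the epidemic.

## 2 Statement of the problem and results

The open set $\Omega\subset\mathbb R^d$ is bounded, connected and smooth, and $d\in\{2,3\}$ except in Proposition 2.4(ii). We set $H:=L^2(\Omega)$ and $V:=H^1(\Omega)$, and write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $\langle f\rangle:=|\Omega|^{-1}\int_\Omega f$. Inequalities between vectors are componentwise, and $v\gg0$ means that all components are positive. We put $\mathbf 1:=(1,\dots,1)$ and denote by $\mathbf 1_k$ the $k$-th coordinate vector.

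We assume that
$$\beta_e,\beta_i\in L^\infty(\Omega)\text{ are nonnegative},\quad \beta_i\not\equiv0,\quad \sigma,\phi_e,\phi_r,\gamma\text{ are positive constants}.\tag{2.1}$$
We fix a mean population density $\bar n>0$ and consider initial data such that
$$s_0,e_0,i_0,r_0\in L^\infty(\Omega)\text{ are nonnegative},\qquad\langle s_0+e_0+i_0+r_0\rangle=\bar n.\tag{2.2}$$

A *mobility* is a measurable function on $\Omega\times(0,\infty)$ lying between two positive constants. It is *static* if it is independent of time. For any four mobilities, (1.1) has a unique nonnegative weak solution whose components are bounded on $\Omega\times(0,T)$ and belong to $H^1(0,T;V^*)\cap L^2(0,T;V)$ for every $T$ (see [6, Thm. 2.1] and [5, Section 3]). Adding the equations gives $\langle s+e+i+r\rangle=\bar n$ at all times.

For a static mobility $\kappa$, let $L_\kappa$ be the self-adjoint operator in $H$ associated with the form $\int_\Omega\kappa|\nabla v|^2$ on $V$, and put $G_\kappa^\mu:=\mu(\mu+L_\kappa)^{-1}$ for $\mu>0$. We introduce
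$$\alpha:=\sigma+\phi_e,\qquad a:=\frac{\bar n\beta_e}{\alpha},\qquad b:=\frac{\bar n\sigma\beta_i}{\alpha\phi_r}.$$
The basic reproduction number at the disease-free state $(\bar n,0,0,0)$ is the spectral radius of the next generation operator (cf. [4, 19]):
$$R_0(\kappa_e,\kappa_i):=\operatorname{spr}\big((a+b\,G_{\kappa_i}^{\phi_r})\,G_{\kappa_e}^{\alpha}\big).\tag{2.3}$$
Perfect mixing replaces both resolvents by the mean value and gives $\langle a+b\rangle$. Finally, we set
$$R_*:=\max\big\{\langle a\rangle+\langle\sqrt b\rangle^2,\ \operatorname{ess\,inf}(a+b)\big\}.\tag{2.4}$$

**Theorem 2.1.** *Assume (2.1). The infimum of $R_0(\kappa_e,\kappa_i)$ over all static mobilities is $R_*$. It does not change if each mobility is required to take at most two values.*

The next two results concern the nonlinear system.

**Theorem 2.2.** *Assume (2.1) and $R_*<1$. There are a partition of $\Omega$ into at most four measurable regions, static mobilities $\kappa_s,\kappa_e,\kappa_i,\kappa_r$ that are constant on each region, and constants $K_1,\omega_1>0$ such that, for all data satisfying (2.2),*
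$$\|s(t)-\bar n\|_\infty+\|e(t)\|_\infty+\|i(t)\|_\infty+\|r(t)\|_\infty\le K_1\mathrm e^{-\omega_1t}\quad\text{for }t\ge4.$$

**Theorem 2.3.** *Assume (2.1) and $R_*>1$, and let $\kappa_*>0$. There is $\eta>0$, depending only on $\Omega$, the rates in (2.1), $\bar n$ and $\kappa_*$, with the following property. For all mobilities bounded below by $\kappa_*$ and all data satisfying (2.2) with $e_0+i_0\not\equiv0$, one has $i(t)\ge\eta$ a.e. in $\Omega$ for all sufficiently large $t$.*

Theorem 2.3 covers the density-dependent coefficients of [5], since $\kappa(x,t,n(x,t))$ is a mobility along any solution. It also shows that no region $\Omega_C$ of positive measure can be protected: the term $\int_0^T\!\int_{\Omega_C}(e^2+i^2)$ of the cost in [5] grows at least linearly in $T$. Under the control of Theorem 2.2, that term stays bounded.

By the Schwarz inequality, $R_*<\langle a+b\rangle$ unless $b$ or $a+b$ is constant. In general this gain requires both different patterns for the two stages and more than one dimension.

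**Proposition 2.4.** *Assume (2.1) and let $\kappa_e,\kappa_i$ be static. Then $R_0(\kappa_e,\kappa_i)\ge\langle a+b\rangle$ in each of the following cases:*

*(i) $\beta_e$ is a constant multiple of $\beta_i$, and $\kappa_i/\kappa_e$ is constant;*

*(ii) $d=1$, and $\beta_e,\beta_i$ are nonincreasing.*

**Remark 2.5.** We give no bound on the contrast of the mobilities in Theorems 2.1 and 2.2, or on the complexity of the regions, which need not be connected. The nonlinear problem with $R_*=1$ is not treated.

We now state the general criterion. Let $A\in L^\infty(\Omega;\mathbb R^{\ell\times\ell})$ be *cooperative*, that is, $A_{kl}\ge0$ for $k\ne l$. Given mobilities $\kappa_1,\dots,\kappa_\ell$, consider
$$\partial_tu_k-\operatorname{div}(\kappa_k\nabla u_k)=(A(x)u)_k,\qquad k=1,\dots,\ell,\tag{2.5}$$
with no-flux conditions. For $v\gg0$ put $g_k(x,v):=(A(x)v)_k/v_k$. We call $A$ *obstructed* if some $w\in\mathbb R^\ell$ with $w\ge0$ and $w\neq0$ satisfies one of the following conditions:

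- **(O1)** $\big\langle\inf_{v\gg0}\sum_kw_k\,g_k(\cdot,v)\big\rangle\ge0$.
- **(O2)** For some real $q\le1$, $q\ne0$, one has $\sum_kw_kv_k^q\,g_k(x,v)\ge0$ for a.e. $x$ and all $v\gg0$.
- **(O3)** $A(x)w\ge0$ for a.e. $x$.

**Theorem 2.6.** *Let $A$ be bounded and cooperative.*

*(a) If $A$ is obstructed, then for all mobilities the solution to (2.5) with $u(0)=\mathbf 1$ satisfies $\max_k\langle u_k(t)\rangle\ge1$ for every $t\ge0$.*

*(b) If $A$ is not obstructed, there are static mobilities, each taking at most two values, for which (2.5) is exponentially stable in $H^\ell$.*

No exponent $q$ can be omitted from (O2), as Remark 3.5 shows. In the sequel, $c$ denotes positive constants that may change from one occurrence to the next.

## 3 Stabilization of cooperative systems

We fix $\mu>0$ such that $B:=A+\mu\,\mathrm{Id}$ has nonnegative entries. We freely use the comparison principle for (2.5). For static mobilities, (2.5) generates a positive analytic semigroup on $H^\ell$, which is exponentially stable exactly when the spectral bound of its generator is negative. We recall a particular case of a result of Thieme [19, Thm. 3.5].

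**Lemma 3.1.** *Let $\mathcal B$ generate a positive semigroup on $H^\ell$ and have negative spectral bound, and let $\mathcal C$ be bounded and positive. Then $\mathcal B+\mathcal C$ has negative spectral bound if and only if $\operatorname{spr}(-\mathcal C\mathcal B^{-1})<1$.*

### 3.1 The obstructions

**Proof of Theorem 2.6(a).** Under (O3), the constant $w/\max_kw_k$ is a subsolution lying below $\mathbf 1$, and the claim follows.

Otherwise, take $q$ from (O2), or $q=0$ in case (O1). Set $\Phi(y):=(y^q-1)/q$, with $\Phi(y):=\ln y$ if $q=0$. Since $\mathrm e^{-\mu t}\le u_k\le\mathrm e^{ct}$, we may test the $k$-th equation by $w_k\Phi'(u_k)$. We obtain
$$\frac d{dt}\sum_kw_k\langle\Phi(u_k)\rangle=(1-q)\sum_kw_k\langle\kappa_ku_k^{q-2}|\nabla u_k|^2\rangle+\Big\langle\sum_kw_ku_k^q\,g_k(\cdot,u)\Big\rangle\ge0.$$
As $\Phi$ is concave and $\Phi(1)=0$, Jensen's inequality gives $\sum_kw_k\Phi(\langle u_k(t)\rangle)\ge0$. Hence $\langle u_k(t)\rangle\ge1$ for some $k$. ∎

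The infimum in (O1) is of the kind used by Donsker and Varadhan [7] and by Friedland and Karlin [11] to study principal eigenvalues. The substance of Theorem 2.6 is that the list of obstructions is complete.

### 3.2 A piecewise constant supersolution

**Proposition 3.2.** *If $A$ is not obstructed, there are $\varepsilon>0$ and a measurable $U:\Omega\to(0,\infty)^\ell$ with finitely many values such that*
$$\int_E\big((AU)_k+\varepsilon U_k\big)\le0\quad\text{for every }k\text{ and every level set }E\text{ of }U_k.\tag{3.1}$$

The level sets of $U_k$ will be the districts within which the $k$-th compartment mixes. We encode (3.1) in the coefficients of a vector of polynomials, and then pass from signs of values to signs of coefficients. A related local-global principle for modules of polynomials is due to Einsiedler, Mouat and Tuncel [10].

*Proof.* A *plan* is a family $m=(m_\xi)_{\xi\in\mathbb Q^\ell}$ of nonnegative functions in $L^\infty(\Omega)$, only finitely many of which are nonzero. One may think of $m_\xi(x)$ as the fraction of the land near $x$ on which $U=\mathrm e^\xi:=(\mathrm e^{\xi_1},\dots,\mathrm e^{\xi_\ell})$. The *density* of $m$ is the function $|m|:=\sum_\xi m_\xi$. Its *symbol* is the map $P:\mathbb R\to\mathbb R^\ell$ given by
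$$P_k(q):=\sum_\xi\mathrm e^{q\xi_k}\,\big\langle m_\xi\,g_k(\cdot,\mathrm e^\xi)\big\rangle.$$
We call $P$ *negative* at $q$ if $P(q)\ll0$.

Plans form a convex cone, on which density and symbol are linear. Since $g_k$ is homogeneous of degree zero in $v$, translating all indices by $\tau\mathbf 1$, with $\tau\in\mathbb Q$, multiplies the symbol by $\mathrm e^{q\tau}$. We thus have the following rule.

> **(M)** If $m$ has symbol $P$ and $f(q)=\sum_jc_j\mathrm e^{q\tau_j}$ is a finite sum with $c_j\ge0$ and $\tau_j\in\mathbb Q$, then $fP$ is the symbol of a plan of density $f(0)|m|$.

We also use separation in the following form. If a nonempty convex set $K\subset\mathbb R^\ell$ contains no vector $\ll0$, there is $w\ge0$, $w\ne0$, with $w\cdot y\ge0$ for all $y\in K$.

**Step 1. For every $q\in\mathbb R$, some symbol is negative at $q$.** Otherwise, separation gives $w$ such that $w\cdot P(q)\ge0$ for all symbols. Taking plans with a single nonzero entry, and using that $\mathbb Q^\ell$ is countable and dense, we find
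$$\sum_kw_kv_k^{q-1}(A(x)v)_k\ge0\quad\text{for a.e. }x\text{ and all }v\gg0.$$
For $q\le1$ this gives (O2), or (O1) if $q=0$. For $q>1$, choose $k$ with $w_k>0$ and let $v\to\mathbf 1_k$. Then $A_{kk}\ge0$ a.e., so that $\mathbf 1_k$ satisfies (O3). All these cases are excluded.

**Step 2. Some plan of density $1$ has a symbol that is negative at $0$.** Otherwise, separation gives $w$ with $w\cdot P(0)\ge0$ for all plans of density $1$. Enumerate $\mathbb Q^\ell$ as $\xi^1,\xi^2,\dots$ and put
$$h_N(x):=\min_{j\le N}\sum_kw_k\,g_k(x,\mathrm e^{\xi^j}).$$
Let $m_{\xi^j}$ be the characteristic function of the set where $j$ is the first minimizing index. This plan has density $1$, so $\langle h_N\rangle\ge0$. The functions $h_N$ are bounded below by $\sum_kw_kA_{kk}$ and decrease to the infimum in (O1). Hence (O1) holds, a contradiction.

**Step 3. For some $Q>0$, one symbol is negative on $(-\infty,-Q]$ and another on $[Q,\infty)$.** The map $F_k(v):=\operatorname{ess\,inf}_x(B(x)v)_k$ is continuous and nonnegative on the unit simplex. For $\delta>0$, Brouwer's theorem, applied to the normalization of $F+\delta\mathbf 1$, gives $v^\delta\gg0$ in the simplex and $\rho_\delta>0$ with
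$$F(v^\delta)+\delta\mathbf 1=\rho_\delta v^\delta.$$
If $\rho_\delta>\mu$ for all $\delta$, a cluster point $w$ of $v^\delta$ as $\delta\to0$ satisfies $F(w)\ge\mu w$, which is (O3). Thus $\rho_\delta\le\mu$ for some $\delta$, and then $\operatorname{ess\,inf}g_k(\cdot,v^\delta)<0$ for every $k$.

By continuity, there are $\xi\in\mathbb Q^\ell$, a rational $\tau_0>0$ and sets $E_k$ of positive measure such that $g_k(\cdot,\mathrm e^{\xi'})<0$ on $E_k$ whenever $\max_l|\xi'_l-\xi_l|\le\tau_0$. For $\tau=\pm\tau_0$, sum over $k$ the plans having the single entry $\chi_{E_k}$ at the index $\xi+\tau(\mathbf 1-\mathbf 1_k)$. The resulting symbol has the form
$$P_k(q)=\mathrm e^{q\xi_k}\big(-c_k+c_k'\,\mathrm e^{q\tau}\big),\qquad c_k>0,\quad c_k'\in\mathbb R.\tag{3.2}$$
We take $Q$ so large that $|c_k'|\mathrm e^{-Q\tau_0}\le c_k/2$ for all $k$ and both signs of $\tau$. The two signs give the two symbols.

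**Step 4. A margin.** Replacing $A$ by $A+\varepsilon\,\mathrm{Id}$ replaces $g_k$ by $g_k+\varepsilon$, and changes the coefficients of a given symbol by $O(\varepsilon)$. For small $\varepsilon>0$ the conclusion of Step 2 therefore persists. By (3.2), so does that of Step 3, with the same $Q$. By Step 1 and compactness, there are finitely many symbols $P^j$ with
$$\max_{|q|\le Q}\,\min_j\,\max_kP^j_k(q)<0.$$
This inequality persists too, and with it the conclusion of Step 1. We fix such an $\varepsilon$. *From now on, symbols are computed with $g_k+\varepsilon$.*

**Step 5. Some symbol is negative on all of $\mathbb R$.** If $f,\tilde f$ are finite linear combinations of real exponentials and $f$ has no zero on a closed, possibly unbounded, interval, inspection of the dominant terms shows that
$$|\tilde f(q)|\le c\,\mathrm e^{c|q|}\,|f(q)|\quad\text{on that interval.}\tag{3.3}$$

Suppose that a symbol $P$ is negative on $J:=(-\infty,q_0+\delta]$, where $\delta>0$. Suppose also that a symbol $\tilde P$ is negative on a closed interval $\tilde J$ that has left endpoint $q_0-\delta$ and contains $q_0+\delta$. By (M),
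$$P+\mathrm e^{N(q-q_0)}\tilde P$$
is a symbol for every integer $N$. For large $N$ it is negative on $J\cup\tilde J$. Indeed, both terms are negative for $|q-q_0|\le\delta$. By (3.3), the first term dominates for $q\le q_0-\delta$, and the second dominates for $q\in\tilde J$ with $q\ge q_0+\delta$.

Let $q^*\ge-Q$ be the supremum of those $q_1$ for which some symbol is negative on $(-\infty,q_1]$. If $q^*$ were finite, Step 1 would give a symbol negative on some interval $[q^*-3\delta,q^*+\delta]$. The above construction with $q_0=q^*-2\delta$ would then contradict the definition of $q^*$. So $q^*=\infty$, and one more application, with $\tilde J=[Q,\infty)$, proves the claim.

**Step 6. The density can be taken equal to $1$.** Let $\tilde m$ be the plan of Step 5, with symbol $\tilde P$, and let $m$ be that of Step 2. For small $\delta>0$, the family $(1-\delta|\tilde m|)\,m$ is a plan whose symbol $P$ is negative at $0$, hence on some interval $[-q_1,q_1]$ with $q_1>0$. By (M),
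$$P+\delta(\cosh q)^N\tilde P$$
is the symbol of a plan of density $(1-\delta|\tilde m|)+\delta|\tilde m|=1$. It is negative on $[-q_1,q_1]$. Outside this interval $\cosh q\ge\mathrm e^{c|q|}$, so by (3.3) it is negative there too when $N$ is large.

**Step 7. Conclusion.** Take the plan of Step 6 and a rational $h>0$ such that the indices of its nonzero entries lie in $h\mathbb Z^\ell$. The components of its symbol are Laurent polynomials in $z=\mathrm e^{hq}$, negative for $z>0$.

By Pólya's theorem [14, Thm. 56], if a real polynomial is positive on $(0,\infty)$, its product with $(1+z)^N$ has nonnegative coefficients for all large $N$. We apply (M) with $f=((1+z)/2)^N$ and get a plan $m$ of density $1$ whose symbol has only nonpositive coefficients. That is,
$$\sum_{\xi:\ \xi_k=y}\int_\Omega m_\xi\,\big(g_k(\cdot,\mathrm e^\xi)+\varepsilon\big)\le0\quad\text{for all }k\text{ and }y\in\mathbb Q.\tag{3.4}$$

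Finally, we use the theorem of Dvoretzky, Wald and Wolfowitz [9]. Given a finite measurable partition of unity $(m_\xi)$ and finitely many integrable functions $f_j$, it provides a measurable partition $(\Omega_\xi)$ of $\Omega$ with $\int_{\Omega_\xi}f_j=\int_\Omega m_\xi f_j$ for all $\xi$ and $j$. We apply it to the functions $g_k(\cdot,\mathrm e^\xi)+\varepsilon$ with $m_\xi\neq0$, and set $U:=\mathrm e^\xi$ on $\Omega_\xi$. Multiplying (3.4) by $\mathrm e^y$ gives (3.1) for $E=\{U_k=\mathrm e^y\}$. ∎

### 3.3 Construction of the mobilities

We now realize the districts by thin walls. That high-contrast diffusion can mimic nonlocal exchanges is known; see Camar-Eddine and Seppecher [2]. We need convergence in operator norm, which excludes unstable modes inside the walls, and we give a direct proof.

**Lemma 3.3.** *Let $E_1,\dots,E_N$ be a partition of $\Omega$ into sets of positive measure, and let $\Pi$ be the orthogonal projection of $H$ onto the functions that are constant on each $E_j$. Then $\Pi$ is a limit in operator norm of operators $G^\mu_\kappa$, with $\kappa$ static and taking at most two values.*

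*Proof.* We first simplify the partition. By the regularity of Lebesgue measure and Vitali's theorem, $E_1,\dots,E_{N-1}$ can be approximated in measure by finite unions of closed balls, all pairwise disjoint and contained in $\Omega$.

Since $d\ge2$, the complement in $\Omega$ of finitely many disjoint, smoothly embedded closed balls is connected. Two balls assigned to the same $E_j$ can therefore be joined by an arbitrarily thin tube around an arc in this complement. After rounding the corners, they form one smoothly embedded ball. Repeating this operation, we obtain smooth connected open sets $D_1,\dots,D_{N-1}$ with disjoint closures in $\Omega$, such that $D_N:=\Omega\setminus\bigcup_{j<N}\overline{D_j}$ is connected and all the measures $|D_j\triangle E_j|$ are as small as we wish.

The operator $\Pi f=\sum_j|E_j|^{-1}\big(\int_{E_j}f\big)\chi_{E_j}$ depends continuously, in norm, on the functions $\chi_{E_j}\in H$. We may thus assume $E_j=D_j$.

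For $j<N$ put $d_j:=\operatorname{dist}(\cdot,\partial D_j)$. For small $\delta>0$ define
$$\kappa:=\delta^{3/2}\ \text{ on }\bigcup_{j<N}\{x\in D_j:d_j(x)\le\delta\},\qquad\kappa:=\delta^{-1}\ \text{ elsewhere},$$
and let $\mathcal E(v):=\int_\Omega\kappa|\nabla v|^2$. The constants below are independent of $\delta$.

The sets $D_j^\delta:=\{x\in D_j:d_j>\delta\}$ are uniformly bi-Lipschitz images of $D_j$, so they satisfy a uniform Poincaré inequality. Let $v\in V$ and let $\bar v_j$ be its mean on $D_j^\delta$. Comparing $v$ at each point of the wall with its value at distance $\delta$ further along the inner normal, we find
$$\int_{D_j}|v-\bar v_j|^2\le c\int_{D_j^\delta}|v-\bar v_j|^2+c\,\delta^2\int_{D_j}|\nabla v|^2\le c\,(\delta+\delta^{1/2})\,\mathcal E(v).$$
Together with the Poincaré inequality on $D_N$, this yields
$$\|v-\Pi v\|_2^2\le c\,\delta^{1/2}\,\mathcal E(v).\tag{3.5}$$

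Next, let $f$ equal a constant $f_j$ on each $D_j$. Define $f_\delta:=f_N$ on $D_N$, and $f_\delta:=f_N+(f_j-f_N)\min\{1,d_j/\delta\}$ on $D_j$ for $j<N$. Then $f_\delta\in V$ and
$$\|f_\delta-f\|_2^2\le c\,\delta\,\|f\|_2^2,\qquad\mathcal E(f_\delta)\le c\,\delta^{1/2}\|f\|_2^2.\tag{3.6}$$

Now let $\|\varphi\|_2\le1$ and $v:=G^\mu_\kappa\varphi$, so that $\mu(v-\varphi)+L_\kappa v=0$. Testing by $v$ gives $\|v\|_2\le1$ and $\mathcal E(v)\le\mu$. Testing by $f_\delta$, with $f:=\Pi(v-\varphi)$, and using (3.6), we get
$$\|f\|_2^2=\int_\Omega(v-\varphi)(f-f_\delta)-\frac1\mu\int_\Omega\kappa\nabla v\cdot\nabla f_\delta\le c\,\delta^{1/4}\|f\|_2.$$
By (3.5), $\|v-\Pi\varphi\|_2\le\|v-\Pi v\|_2+\|f\|_2\le c\,\delta^{1/4}$. ∎

**Proof of Theorem 2.6(b).** Take $U$ and $\varepsilon$ from Proposition 3.2. Let $\Pi_k$ be the projection associated with the level sets of $U_k$ of positive measure, and set
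$$T_0:=\mu^{-1}\operatorname{diag}(\Pi_k)\,B.$$
This operator on $H^\ell$ is positive and has finite rank, and (3.1) reads $T_0U\le(1-\varepsilon/\mu)U$. Every element of its range is bounded in modulus by a multiple of $U$. Hence $\operatorname{spr}T_0<1$, and $\|T_0^j\|<1$ for some $j$.

By Lemma 3.3, we can choose static mobilities with at most two values such that $T:=\operatorname{diag}\big((\mu+L_{\kappa_k})^{-1}\big)B$ also satisfies $\|T^j\|<1$. The spectral radius of a product of two operators does not depend on their order. So Lemma 3.1, with $\mathcal B=-\operatorname{diag}(\mu+L_{\kappa_k})$ and $\mathcal C=B$, gives exponential stability. ∎

**Remark 3.4 (more stages).** Consider $\ell\ge2$ consecutive stages with constant exit rates $\alpha_k>0$, of which only the last transmits, with bounded local reproduction number $R(x)\ge0$. The nonzero entries of $A$ are $A_{kk}=-\alpha_k$, $A_{k+1,k}=\alpha_k$ and $A_{1\ell}=\alpha_\ell R$. Then *the system can be stabilized by diffusion if and only if $\langle R^{1/\ell}\rangle<1$.*

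Indeed, the inequality of arithmetic and geometric means shows that the infimum in (O1) equals $\ell\,(R\prod_kw_k\alpha_k)^{1/\ell}-\sum_kw_k\alpha_k$. By the same inequality, (O1) can be met exactly when $\langle R^{1/\ell}\rangle\ge1$. Conditions (O2) and (O3) add nothing, because they force $R\ge1$ a.e.: where $R(x)<1$, there are $v,v'\gg0$ with $A(x)v\ll0$ and $A(x)^{T}v'\ll0$.

**Remark 3.5 (all exponents are needed).** Fix $p\le1$, $p\ne0$. On two halves of $\Omega$ of equal measure, let $A$ be respectively
$$M\begin{pmatrix}-1&1\\1&-1\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1/p-1&1\\0&-1/p\end{pmatrix},$$
with $M>0$. Writing $y=v_2/v_1$, condition (O2) reads
$$(y-1)(w_1-w_2y^{q-1})\ge0,\qquad w_1(y-1+1/p)-w_2y^q/p\ge0\qquad\text{for all }y>0.$$
The first inequality forces $w_1=w_2$. The second is then an equality at $y=1$, and differentiation forces $q=p$. With these choices both inequalities hold.

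Condition (O3) would also require $w_1=w_2$, and it then fails on the second half. Twice the mean in (O1) equals $-M(\sqrt{w_1}-\sqrt{w_2})^2-w_1+(w_1-w_2)/p$, which is negative for all admissible $w$ if $M$ is large. In that case (O2) with $q=p$ is the only obstruction.

## 4 The control problem

### 4.1 The least reproduction number

For $\rho>0$ we introduce the cooperative matrix
$$A^\rho:=\begin{pmatrix}\bar n\beta_e/\rho-\alpha&\bar n\beta_i/\rho\\ \sigma&-\phi_r\end{pmatrix}.$$
It governs the equations for $(e,i)$ when $s$ is frozen at $\bar n/\rho$.

**Lemma 4.1.** *The matrix $A^\rho$ is obstructed if and only if $\rho\le R_*$.*

*Proof.* For $v^0:=(\phi_r,\sigma)$ we have $A^\rho v^0=\big(\alpha\phi_r((a+b)/\rho-1),\,0\big)$. Thus (O3) holds if $a+b\ge\rho$ a.e.

Conversely, each of (O2) and (O3) implies $a+b\ge\rho$ a.e. In (O2) we must have $w_1>0$, since $g_2$ takes negative values, and it suffices to take $v=v^0$. In (O3), the second row gives $w_2\le\sigma w_1/\phi_r$, so that $w_1>0$, and the first row then gives $0\le\alpha w_1((a+b)/\rho-1)$.

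It remains to examine (O1). Put $X:=\sqrt{\alpha w_1}$ and $Z:=\sqrt{\phi_rw_2}$. Minimizing with respect to $v_2/v_1$, we find
$$\inf_{v\gg0}(w_1g_1+w_2g_2)=X^2(a/\rho-1)-Z^2+2XZ\sqrt{b/\rho}.$$
The mean of this function is
$$X^2\Big(\frac{\langle a\rangle+\langle\sqrt b\rangle^2}{\rho}-1\Big)-\Big(Z-\frac{X\langle\sqrt b\rangle}{\sqrt\rho}\Big)^2.$$
It is nonnegative for some admissible $w$ exactly when $\rho\le\langle a\rangle+\langle\sqrt b\rangle^2$. ∎

**Proof of Theorem 2.1.** Consider (2.5) with the matrix $A^\rho$ and static mobilities $\kappa_e,\kappa_i$. Split its generator as $\mathcal B+\mathcal C$, where $\mathcal C$ consists of the two terms containing $\beta_e$ and $\beta_i$. The triangular operator $\mathcal B$ satisfies the assumptions of Lemma 3.1. The second row of $-\mathcal C\mathcal B^{-1}$ vanishes, and its first diagonal entry is $1/\rho$ times the operator in (2.3). Hence the system is exponentially stable if and only if $R_0(\kappa_e,\kappa_i)<\rho$.

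By Lemma 4.1 and Theorem 2.6, this never happens for $\rho=R_*$. For each $\rho>R_*$, it happens for some mobilities taking at most two values. ∎

**Proof of Proposition 2.4.** In case (i), $a=\theta b$ with a constant $\theta\ge0$. The operator $M:=(\theta+G^{\phi_r}_{\kappa_i})G^\alpha_{\kappa_e}$ is a nonnegative function of $L_{\kappa_e}$, and $M1=1+\theta$. Therefore $\langle b\,Mb\rangle\ge(1+\theta)\langle b\rangle^2$. Evaluating the Rayleigh quotient at $\sqrt b$ gives
$$R_0=\operatorname{spr}(\sqrt b\,M\sqrt b)\ge\langle b\,Mb\rangle/\langle b\rangle\ge\langle a+b\rangle.$$

In case (ii), let $f$ be bounded, nonnegative and nonincreasing, and let $v:=G^\mu_\kappa f$. The flux $J:=\kappa v'$ belongs to $H^1_0(\Omega)$ and satisfies $-J''+\mu J/\kappa=\mu f'\le0$. So $J\le0$, and $v$ is nonincreasing. Moreover, $v\ge0$ and $\langle v\rangle=\langle f\rangle$. Hence the operator $\mathcal K$ in (2.3) preserves this class of functions, and Chebyshev's integral inequality gives $\langle\mathcal Kf\rangle\ge\langle a+b\rangle\langle f\rangle$. It follows that $\langle\mathcal K^j1\rangle\ge\langle a+b\rangle^j$ for all $j$, which proves the claim. ∎

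### 4.2 Uniform estimates

Here all mobilities are bounded below by $\kappa_*$. The constants $c$ and $\omega$ depend only on $\Omega$, the rates, $\bar n$ and $\kappa_*$. In particular, they are independent of the data and of upper bounds for the mobilities.

Let $S(t,\tau)$ be the evolution operator of $\partial_tv=\operatorname{div}(\kappa\nabla v)$ with no-flux conditions. It is positive, preserves constants and means, and is a contraction in each $L^p(\Omega)$. Nash's argument [17] gives
$$\|S(t,\tau)\|_{L^1\to L^2}+\|S(t,\tau)\|_{L^2\to L^\infty}\le c\,(t-\tau)^{-d/4}\quad\text{for }0<t-\tau\le1,\tag{4.1}$$
$$\|S(t,\tau)f-\langle f\rangle\|_\infty\le c\,\mathrm e^{-\omega(t-\tau)}\|f\|_1\quad\text{for }t-\tau\ge1.\tag{4.2}$$

Indeed, a solution of mean zero satisfies $\frac d{dt}\|v\|_2^2\le-2\kappa_*\|\nabla v\|_2^2$ and $\|v\|_2^{2+4/d}\le c\|\nabla v\|_2^2\|v\|_1^{4/d}$. These give the first bound in (4.1), and the second follows by duality and time reversal. For (4.2), use (4.1) on the first and last time intervals of length $1/2$ and the Poincaré inequality in between. We may assume $\omega<\gamma$.

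We set $Y(t):=\langle e(t)+i(t)\rangle$. Integration of (1.1) over $\Omega$ shows that
$$\langle e\rangle'\ge-\alpha\langle e\rangle+\langle\beta_i\,s\,i\rangle,\qquad\langle i\rangle'=\sigma\langle e\rangle-\phi_r\langle i\rangle,\qquad Y'\ge-cY.\tag{4.3}$$

**Lemma 4.2.** *Assume (2.1)–(2.2). For $t\ge t_0\ge4$ we have*
$$\|s(t)\|_\infty+\|r(t)\|_\infty\le c,\qquad\|e(t)\|_\infty+\|i(t)\|_\infty\le c\,Y(t),\tag{4.4}$$
$$\|s(t)-\bar n\|_\infty+\|r(t)\|_\infty\le c\Big(\mathrm e^{-\omega(t-t_0)}+\max_{[t_0,t]}Y\Big).\tag{4.5}$$

*Proof.* Let $v$ be one of the four components, and let the right-hand side of its equation be at most $f$. Since $d<4$, Duhamel's formula and (4.1) give
$$\|v(t)\|_{\tilde p}\le c\Big(\|v(t-1)\|_1+\sup_{(t-1,t)}\|f\|_p\Big)\quad\text{for }(p,\tilde p)=(1,2)\text{ and }(2,\infty).$$
All components are bounded in $L^1(\Omega)$, and $Y\le c\,Y(t)$ on $[t-1,t]$ by (4.3). We deduce, in this order:

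- $\|r(t)\|_2\le c$ for $t\ge1$;
- $\|s(t)\|_\infty\le c$ for $t\ge2$, taking $f=\gamma r$;
- $\|e(t)\|_2+\|i(t)\|_2\le c\,Y(t)$ for $t\ge3$, taking $f=c(e+i)$;
- the remaining bounds in (4.4) for $t\ge4$.

Put $M:=\max_{[t_0,t]}Y$. By (4.4) and the maximum principle,
$$\|r(\tau)\|_\infty\le c\,(\mathrm e^{-\gamma(\tau-t_0)}+M)\quad\text{for }\tau\in[t_0,t].$$
The right-hand side of the equation for $s$ then obeys the same bound. By (4.2) and contractivity, $\|S(t,\tau)f-\langle f\rangle\|_\infty\le c\,\mathrm e^{-\omega(t-\tau)}\|f\|_\infty$ for all $t\ge\tau$. So Duhamel's formula bounds $\|s(t)-\langle s(t)\rangle\|_\infty$ by the right-hand side of (4.5). Since $\bar n-\langle s\rangle=Y+\langle r\rangle$, (4.5) follows. ∎

### 4.3 Eradication and persistence

**Proof of Theorem 2.2.** Fix $\rho\in(R_*,1)$. By Lemma 4.1 and Theorem 2.6(b), there are static $\kappa_e,\kappa_i$, each with at most two values, that stabilize (2.5) with the matrix $A^\rho$. The regions are the level sets of the pair $(\kappa_e,\kappa_i)$. We take $\kappa_r:=1$ and $\kappa_s:=K$, with a constant $K\ge1$ to be chosen. The constants of Lemma 4.2 do not depend on $K$.

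Let $t\ge5$ and $\tau:=K^{-1/2}$. We have $\partial_ts-K\Delta s\le\gamma r$ and $\langle s\rangle\le\bar n$. Hence (4.4), and (4.2) for the Neumann heat semigroup, give
$$s(t)\le\mathrm e^{K\tau\Delta}s(t-\tau)+c\,\tau\le\bar n+c\,\mathrm e^{-\omega\sqrt K}+c\,K^{-1/2}.$$
We fix $K$ so large that the right-hand side is at most $\bar n/\rho$.

For $t\ge5$, the pair $(e,i)$ is then a nonnegative subsolution of the stable system, and its value at $t=5$ is bounded by (4.4). Thus $Y$ decays exponentially, uniformly with respect to the data. The conclusion follows from (4.4) and from (4.5) with $t_0=\max\{4,t/2\}$. ∎

**Proof of Theorem 2.3.** Fix $\rho\in(1,R_*)$. The matrix $A^\rho-\lambda\,\mathrm{Id}$ is obtained from $A^\rho$ by adding $\lambda$ to $\phi_e$ and $\phi_r$, and $R_*$ depends continuously on these rates. By Lemma 4.1, we can therefore fix $\lambda>0$ such that $A^\rho-\lambda\,\mathrm{Id}$ is obstructed.

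By (4.5) there are $\eta_0>0$ and $T_0\ge1$ such that, for $t_0\ge4$,
$$Y\le\eta_0\text{ on }[t_0,t_1]\quad\Longrightarrow\quad s(t)\ge\bar n/\rho\ \text{ for }t\in[t_0+T_0,t_1].\tag{4.6}$$
By (4.2), we may enlarge $T_0$ so that $S(t+T_0,t)f\ge\langle f\rangle/2$ for all $f\ge0$. Then
$$e(t+T_0)\ge c\,\langle e(t)\rangle\quad\text{and}\quad i(t+T_0)\ge c\,\langle i(t)\rangle\quad\text{a.e. in }\Omega.\tag{4.7}$$
Moreover, (4.3) gives $\langle i(t+1)\rangle\ge c\,Y(t)$. Consequently,
$$i(t+T_0+1)\ge c\,Y(t)\quad\text{a.e. in }\Omega,\text{ for every }t\ge0.\tag{4.8}$$

We claim that there is $c_1\in(0,1]$ such that, for $t_0\ge4$,
$$Y\le\eta_0\text{ on }[t_0,t_1]\quad\Longrightarrow\quad Y(t_1)\ge c_1\,\mathrm e^{\lambda(t_1-t_0)}\,Y(t_0).\tag{4.9}$$
Put $t_2:=t_0+2T_0+2$. If $t_1\le t_2$, the claim follows from $Y'\ge-cY$.

Let $t_1>t_2$. By (4.8) and (4.3), $i\ge c\,Y(t_0)$ on the time interval $[t_0+T_0+1,t_2]$. Since $\langle\beta_i\rangle>0$, (4.6) and the first inequality in (4.3) yield $\langle e(t_0+T_0+2)\rangle\ge c\,Y(t_0)$. By (4.7), both $e(t_2)$ and $i(t_2)$ are therefore at least $c\,Y(t_0)$ a.e. in $\Omega$.

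On $[t_2,t_1]$, by (4.6), the pair $\mathrm e^{-\lambda(t-t_2)}(e,i)$ is a supersolution of (2.5) with the matrix $A^\rho-\lambda\,\mathrm{Id}$. Comparison and Theorem 2.6(a) give $Y(t_1)\ge c\,\mathrm e^{\lambda(t_1-t_2)}Y(t_0)$, which proves (4.9).

Now $Y(4)>0$ by (4.3), so (4.9) shows that $Y(t_*)>\eta_0$ at some time $t_*\ge4$. If $t>t_*$ and $Y(t)<\eta_0$, we apply (4.9) from the last time before $t$ at which $Y=\eta_0$. We conclude that $Y(t)\ge c_1\eta_0$ for all $t\ge t_*$, and (4.8) completes the proof. ∎
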